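# Constrained MDPs with Arbitrarily Many Trajectory Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy is *trajectory safe* if each of its $m$ expected future costs is non-positive after every partial trajectory. Bernasconi, Castiglioni, and Marchesi compute in polynomial time a policy that earns at least the optimal safe reward and violates these constraints by at most $\epsilon$, provided that $m$ is constant. We remove this proviso at every fixed relative accuracy. For horizon $H$ and $S$ states, we obtain the same guarantee in time polynomial in the input size and in
$$\min\{S^{H/\epsilon},\,(2H/\epsilon)^m\}.$$
For every fixed $\eta>0$, violation $\eta H$ is therefore attainable in polynomial time with *any* number of constraints and no loss of reward. The policy also satisfies the classical initial-state constraints exactly. Under the Exponential Time Hypothesis, both exponents are optimal up to constant factors, and no violation $o(H)$ is attainable in polynomial time for arbitrary $m$. Both terms are also unconditionally necessary for the memory of the policy.

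## 1 Introduction

Constrained Markov decision processes (CMDPs) [Altman, 1999] ask for maximum reward subject to bounds on expected total costs. Such bounds say little about an episode that is already under way, because a bad continuation can be offset by a good one elsewhere. Bernasconi et al. [2026] therefore require the expected future costs to be non-positive after every partial trajectory. Their main result (Theorems 6.4 and 6.5) is a dynamic program that attains the optimal reward with violation at most $\epsilon$.

That program tabulates an $m$-dimensional grid of future costs. The grid has at least $(2H)^m$ points, however large $\epsilon$ is. They also prove NP-hardness for arbitrary $m$, but at an inverse-polynomial value of $\epsilon$. Total costs range over $[-H,H]$, so this leaves open whether any nontrivial guarantee is possible with many constraints.

As an example, consider a delivery robot with a separate noise allowance for each neighborhood of a city. The number of constraints grows with the map. An operator may accept an excess of a few percent of the scale of a shift, yet the grid remains exponential in the number of neighborhoods. We show that it suffices for the robot to remember where it was at a constant number of moments, and that the best such policy can be found by linear programming.

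### 1.1 Original Contributions

Let $N$ be the input size. Our main result (Theorem 6.2) computes an $\epsilon$-safe policy with reward at least OPT in time
$$\mathrm{poly}\big(N,\ \min\{S^{H/\epsilon},(2H/\epsilon)^m\}\big).$$
The second term recovers the theorem of Bernasconi et al. [2026]. The first gives a polynomial-time approximation scheme in the relative violation $\epsilon/H$, for unrestricted $m$. To our knowledge, no such scheme was known.

Both terms come from one linear program, so the guarantees can be combined (Corollary 6.3). In polynomial time, a single policy meets constantly many designated constraints to inverse-polynomial accuracy and all the others to accuracy $\eta H$. At constantly many designated steps, it meets all constraints *exactly*, after every trajectory.

We then determine the limits of such results. Under the Exponential Time Hypothesis (ETH), the exponent must be linear in $H/\epsilon$ for arbitrary $m$ (Theorem 4.1), and linear in $m$ for small $\epsilon$ (Theorem 4.2). In particular, every linear violation $\eta H$ is attainable in polynomial time, and no sublinear one is. Proposition 4.3 gives corresponding memory lower bounds with no complexity assumption.

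### 1.2 Related Works

The case $m=1$ is the problem of planning with participation constraints. Zhang et al. [2022a] give an FPTAS for it, as well as an exact algorithm for constant horizon. Zhang et al. [2022b] solve it exactly in polynomial time, and Zhang et al. [2023] extend their method to two-player turn-taking games. These algorithms work with two-dimensional Pareto curves. We do not improve on them for $m=1$, nor do we claim a better exponent than Bernasconi et al. [2026] for constant $m$ and small $\epsilon$.

Gan and Mandal [2026] study a discounted model with one cost. They adapt the value-set iteration of Gan and Majumdar [2025] for stochastic games, whose running time is exponential in the number of players except in turn-based settings. McMahan and Zhu [2024] constrain realized past costs, which is a different requirement.

**Relationship to Existing Techniques.** Promised continuation values are classical [Spear and Srivastava, 1987], and our rounding of promises follows Bernasconi et al. [2026]. Occupancy-measure programs are standard [Altman, 1999], and aggregating stages is a familiar idea in stochastic programming [Kuhn, 2008]. Our addition is to index occupancies by a short permanent record of the past. This enforces conditional constraints exactly at selected steps, without representing any set of cost vectors. Our main lower bound borrows the linearity test of Blum et al. [1993] and the parallel Walsh–Hadamard encoding used by Guruswami et al. [2024].

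## 2 CMDPs With Trajectory Safety

### 2.1 Constrained MDPs

We use the model of Bernasconi et al. [2026]. There are finite sets $\mathcal S$ and $\mathcal A$ of states and actions, a horizon $H$, and an initial distribution $\beta$. We write $S=|\mathcal S|$. Step $h\in[H]$ has transitions $p_h(s'|s,a)$, rewards $r_h(s,a)\in[0,1]$, and costs $c_h(s,a)\in[-1,1]^m$. All tables are rational and explicit, and $N$ is the bit length of the input, including $\epsilon$. Vector inequalities are componentwise.

Let $\mathcal T_h$ be the set of all sequences $\tau=(s_1,a_1,\dots,s_h)$, including those of probability zero. A policy $\pi$ assigns an action distribution to each of them. We write $V_h^\pi(\tau)$ and $C_h^\pi(\tau)\in\mathbb R^m$ for the expected reward and cost of steps $h,\dots,H$ when $\pi$ is continued from $\tau$. The value of $\pi$ is $V^\pi=\sum_s\beta(s)V_1^\pi((s))$.

### 2.2 Trajectory Safety and Optimal Policies

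**Definition 2.1.** A policy is *$\epsilon$-safe* if $C_h^\pi(\tau)\le\epsilon\mathbf 1$ for all $h\in[H]$ and $\tau\in\mathcal T_h$. It is *safe* if it is $0$-safe. OPT is the largest value of a safe policy.

Like Bernasconi et al. [2026], we assume that a safe policy exists. We take $0<\epsilon\le H$, since every policy is $H$-safe.

## 3 Why Checkpoints?

Suppose that a policy satisfies $C_h^\pi(\tau)\le0$ for all $\tau\in\mathcal T_h$, but only at the steps $h$ of some set $\mathcal K$. For an arbitrary step $h$, let $h'$ be the least element of $\mathcal K\cup\{H+1\}$ with $h'\ge h$. Each step before $h'$ costs at most one, and the expected cost from $h'$ onward is non-positive whatever happens in between. Hence
$$C_h^\pi(\tau)\le(h'-h)\mathbf 1\qquad\text{for all }\tau\in\mathcal T_h.\tag{1}$$
If $\mathcal K$ contains all multiples of $\lfloor\epsilon\rfloor+1$ in $[H]$, the policy is thus $\epsilon$-safe. There are at most $H/\epsilon$ such multiples.

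Each of these steps still carries exponentially many constraints, one per trajectory. We will see that all trajectories that visit the same states at the steps of $\mathcal K$ can be merged, with no loss of reward and no violation at those steps.

## 4 The Limits of Being Trajectory Safe

We state the lower bounds first, since they identify the running time to aim for. They concern the following *gap problem*. Given a CMDP that has a safe policy, a tolerance $\epsilon$, and a number $v$, distinguish between two cases:

- $\mathrm{OPT}\ge v$;
- every $\epsilon$-safe policy has value less than $v-2\epsilon$.

Our algorithm solves this problem, because it computes the value of its policy. Any procedure that merely executes an $\epsilon$-safe policy of value at least $\mathrm{OPT}-\epsilon$ also solves it, with bounded error, by simulating $O((H/\epsilon)^2)$ episodes. The next two theorems therefore extend to such procedures under randomized ETH.

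**The Exponent $H/\epsilon$ Is Needed.**

**Theorem 4.1.** *Assume ETH. There are constants $c>0$ and $K_0$ such that, for every fixed $\epsilon\ge1$ and $K\ge K_0$, the gap problem on instances with $H/\epsilon\le K$ cannot be solved in time $O(N^{cK})$. Moreover, it has no polynomial-time algorithm for any tolerance function $\epsilon(H)=o(H)$. Both claims hold for deterministic transitions and costs in $\{-1,0,1\}$.*

The difficulty is that a policy may misremember each of its commitments with constant probability, and these errors accumulate. Our reduction stores an assignment as a linear subspace and uses the trajectory constraints to correct the errors in every round.

**The Exponent $m$ Is Needed.**

**Theorem 4.2.** *Assume ETH. The gap problem cannot be solved in time $f(m)(N+1/\epsilon)^{o(m)}$ for any computable function $f$.*

**Memory Is Needed.** A *controller* carries a memory value from one step to the next. It draws its action and its next memory value from a distribution that depends only on the step, the state, and the current memory value.

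**Proposition 4.3.** *Let $\epsilon\ge1$, and let $n\ge2$ and $g,k\ge1$ be integers. There is a CMDP that has a safe policy, with $S=|\mathcal A|=n^g$, $m=2gk$, and $H/\epsilon\le26kn^2$, in which every controller executing an $\epsilon$-safe policy needs at least $n^{gk/6}$ memory values.*

For $n=2$ this bound is $S^{\Omega(H/\epsilon)}$. For $n\ge k$ it is $(H/\epsilon)^{\Omega(m)}$.

## 5 A Linear Programming Relaxation of Trajectory Safety

Besides $\epsilon$, the relaxation has two parameters, either of which may be empty:

- a set $\mathcal K\subseteq[H]$ of $k$ steps at which all constraints must hold exactly;
- a set $I\subseteq[m]$ of $d$ constraints that must hold within $\epsilon$ at all steps.

A subscript $I$ selects the coordinates in $I$. Throughout this section we fix a starting step $h_0$ and a starting state $s_0$.

### 5.1 A Process That Keeps a Log

Set
$$L=\lfloor\epsilon/2\rfloor+1,\qquad J=k+\lceil2H/\epsilon\rceil,\qquad\delta=\frac{\epsilon}{2J},\qquad\mathcal D=\delta\mathbb Z\cap[-H,0].$$
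A step $h\in\{h_0,\dots,H\}$ is a *checkpoint* if $h\in\mathcal K$ or $h\equiv h_0\pmod L$. There are at most $J$ checkpoints. Let $h^+$ be the first checkpoint strictly after $h$, or $H+1$ if there is none.

At each checkpoint $h$, after seeing the state $s$ and before acting, the agent announces a *promise* $w\in\mathcal D^d$. For $d=0$ the promise is the empty vector. The agent then updates a list called the *log*, which is initially empty:

1. If the last entry was made at a step outside $\mathcal K$, erase it.
2. Append $(h,s,w)$.

Entries made at steps of $\mathcal K$ are thus permanent, and only the last entry can be temporary. For a nonempty log $\sigma$, let $(h_\sigma,s_\sigma,w_\sigma)$ be its last entry.

These rules define a finite acyclic MDP, the *logged process*, with two kinds of nodes. At an *announcement node* $\langle h,s,\sigma\rangle$, the agent chooses a promise and moves to the *action node* $(h,s,\sigma')$, where $\sigma'$ is the updated log. At an action node $(h,s,\sigma)$, it chooses an action $a$, receives the original reward and cost, and sees $s'\sim p_h(\cdot|s,a)$. The process stops if $h=H$. Otherwise it moves to $\langle h+1,s',\sigma\rangle$ if $h+1$ is a checkpoint, and to $(h+1,s',\sigma)$ if not. The root is $\langle h_0,s_0,\varnothing\rangle$.

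### 5.2 The Linear Program

There is a variable $q(u,b)\ge0$ for every node $u$ and every choice $b$ available at $u$. With $P$ denoting the transitions of the logged process, the flow equations are
$$\sum_bq(u,b)=\mathbf 1[u\text{ is the root}]+\sum_{u',b'}P(u|u',b')\,q(u',b').\tag{2a}$$

We use a standard fact [Altman, 1999], which follows by induction along a topological order. For any strategy, the probabilities of visiting $u$ and choosing $b$ satisfy (2a). Conversely, every nonnegative solution $q$ of (2a) consists of these probabilities for the Markov strategy $\rho_q(b|u)=q(u,b)/\sum_{b'}q(u,b')$, defined arbitrarily where the denominator vanishes.

For each nonempty log $\sigma$, define the linear forms
$$\begin{aligned}
\nu(\sigma)&=\sum_aq\big((h_\sigma,s_\sigma,\sigma),a\big),\\
\Gamma(\sigma)&=\sum_{h_\sigma\le h<h_\sigma^+}\ \sum_{s,a}q\big((h,s,\sigma),a\big)\,c_h(s,a),\\
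\Lambda(\sigma)&=\sum_{s,w}q\big(\langle h_\sigma^+,s,\sigma\rangle,w\big)\,w,
\end{aligned}$$
with $\Lambda(\sigma)=0$ when $h_\sigma^+=H+1$. The program $\mathrm{LP}(h_0,s_0)$ maximizes $\sum q((h,s,\sigma),a)\,r_h(s,a)$ subject to (2a) and
$$\Gamma_I(\sigma)+\Lambda(\sigma)\le\nu(\sigma)\,(w_\sigma+\delta\mathbf 1)\qquad\text{for all nonempty }\sigma,\tag{2b}$$
$$\sum_{\sigma'\succeq\sigma}\Gamma(\sigma')\le0\qquad\text{for all }\sigma\text{ with }h_\sigma\in\mathcal K.\tag{2c}$$
Here $\sigma'\succeq\sigma$ means that $\sigma$ is a prefix of $\sigma'$, possibly equal to it. Constraint (2b) says that promises are almost kept. Constraint (2c) covers all $m$ costs and involves no rounding.

The first lemma shows that the relaxation loses no reward.

**Lemma 5.1.** *For every safe policy $\pi$ and every $\tau_0\in\mathcal T_{h_0}$ ending in $s_0$, $\mathrm{LP}(h_0,s_0)$ has a feasible solution of value $V^\pi_{h_0}(\tau_0)$.*

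The second shows that its constraints control costs conditional on the whole trajectory, although they mention only the log.

**Lemma 5.2.** *Let $q$ be feasible, and let $\tau=(s_{h_0},a_{h_0},\dots,s_h)$ have positive probability under $\rho_q$. Let $C$ be the expected cost of steps $h,\dots,H$ under $\rho_q$, conditional on $\tau$. Then $C_I\le\epsilon\mathbf 1$. If $h\in\mathcal K$, then $C\le0$.*

## 6 Implementing Efficiently a Policy With Many Constraints

### 6.1 Implementation Procedure

The strategy $\rho_q$ uses private random promises, and Lemma 5.2 covers only trajectories of positive probability. Algorithm 1 turns it into a policy in the sense of Section 2. It averages over the log, and it restarts after an impossible transition.

**Algorithm 1** (input: the CMDP, $\epsilon$, $I$, $\mathcal K$)

1. For every pair $(h_0,s_0)$, compute an optimal solution $q$ of $\mathrm{LP}(h_0,s_0)$ and its strategy $\rho_q$.
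2. Observe $s_1$ and activate the strategy of $(1,s_1)$.
3. For $h=1,\dots,H$:
   - Draw $a_h$ from the action distribution of the active strategy, conditional on the states and actions seen since its activation. This is computed by maintaining the posterior distribution of the log.
   - If $h<H$, observe $s_{h+1}$. If $(a_h,s_{h+1})$ had conditional probability zero, activate the strategy of $(h+1,s_{h+1})$.

Restarts never occur in an actual episode. They define the policy on the remaining trajectories. To run an episode, it is enough to sample a single log as $\rho_q$ does.

### 6.2 Theoretical Guarantees

We first give the guarantee for general parameters.

**Theorem 6.1.** *The policy $\pi$ defined by Algorithm 1 satisfies:*

1. $V^\pi\ge\mathrm{OPT}$;
2. $C^\pi_{h,i}(\tau)\le\epsilon$ *for all $i\in I$, $h\in[H]$, and $\tau\in\mathcal T_h$;*
3. $C^\pi_{h,i}(\tau)\le0$ *for all $i\in[m]$, $h\in\mathcal K$, and $\tau\in\mathcal T_h$.*

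*The value $V^\pi$, and the distribution $\pi(\cdot|\tau)$ for any given $\tau$, can be computed deterministically in time $\mathrm{poly}(N,Q)$, where*
$$Q=\Big(S\,\big((2k+7)(H/\epsilon)^2\big)^d\Big)^{k+1}.$$
*The degree of the polynomial is an absolute constant.*

The two extreme choices of $I$ give our main result.

**Theorem 6.2.** *For any number $m$ of constraints and any $\epsilon\in(0,H]$, one can compute an $\epsilon$-safe policy $\pi$ with $V^\pi\ge\mathrm{OPT}$ and $C_1^\pi((s))\le0$ for all $s$, in time*
$$\mathrm{poly}\big(N,\ \min\{S^{H/\epsilon},(2H/\epsilon)^m\}\big).$$
*In particular, violation $\eta H$ is attained in time $N^{O(1/\eta)}$ for every $\eta\in(0,1]$.*

Intermediate choices give both kinds of guarantee at once.

**Corollary 6.3.** *Fix $\eta\in(0,1]$ and integers $d,k_0\ge0$. Given $d$ designated constraints and $k_0$ designated steps, one can compute in time $\mathrm{poly}(N,1/\epsilon)$ an $\eta H$-safe policy of value at least OPT that violates the designated constraints by at most $\epsilon$ and has no violation at the designated steps.*

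## A Proofs Omitted From Section 4

Auxiliary symbols in this appendix are local to each proof.

### Proof of Theorem 4.1

By ETH and the sparsification lemma [Impagliazzo et al., 2001], there is $c_0>0$ such that 3-SAT with at most $n$ variables and at most $n$ clauses cannot be decided in time $O(2^{c_0n})$. Fix such a formula and integers $k,L\ge1$.

**Encoding assignments as subspaces.** Split the variables into $k$ blocks and the clauses into $k$ groups, each of size at most $\lceil n/k\rceil$. Put $b=3\lceil n/k\rceil$. Let $P_j:\mathbb F_2^n\to\mathbb F_2^b$ be the linear map that lists, clause by clause, the values of the variables in group $j$, padded with zeros. Let $Y_j\subseteq\mathbb F_2^b$ consist of the strings in which each triple satisfies its clause. Each $Y_j$ is nonempty, and an assignment $\xi$ satisfies the formula exactly when $P_j\xi\in Y_j$ for all $j$.

On $Z=\mathbb F_2^k\times\mathbb F_2^b$, define the invertible linear maps
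$$T_\xi(x,y)=\Big(x,\ y+\sum_jx_jP_j\xi\Big).$$
They satisfy $T_\xi T_{\xi'}=T_{\xi+\xi'}$. There are $2k$ rounds, and a *move* in round $t$ is a pair $\mu_t=(T_t,v_t)$ of the following form.

- For $t\le k$, it is $(T_\xi,0)$ with $\xi$ supported on block $t$.
- For $t=k+j$, it is $(\mathrm{Id},(e_j,y))$ with $y\in Y_j$, where $e_j$ is the $j$-th unit vector.

A sequence of moves determines subspaces $W_1=\mathbb F_2^k\times\{0\}$ and $W_{t+1}=T_tW_t$. Call it *legal* if $v_t\in W_{t+1}$ for every $t$.

The first $k$ moves specify an assignment $\xi$, with $W_{k+1}=T_\xi W_1$. This subspace contains $(e_j,y)$ exactly when $y=P_j\xi$. Hence a legal sequence exists if and only if the formula is satisfiable.

**Construction.** The CMDP has phases $0,\dots,2k+1$. Each consists of one *choice step* followed by $L$ *waiting steps*, so $H=(2k+2)(L+1)$. At the choice step of phase $t$, the agent selects a vector $z_t\in Z$ and a move $\mu_{t+1}$. The choices $z_0$, $\mu_{2k+1}$, and $\mu_{2k+2}$ are dummies. Actions at waiting steps have no effect.

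The state stores the last three choices, starting from a fixed dummy value. We take $\mathcal A=Z\times[2^b]$, mapping the second coordinate onto the available moves, and $\mathcal S=\mathcal A^3$.

Each waiting step of phase 1 has reward $\mathbf 1[z_1\in W_1]$. All other rewards are zero. For $t\in[2k]$ and $\lambda\in\mathbb F_2$, write
$$u_t=T_tz_t,\qquad u'_{t,\lambda}=z_{t+1}+\lambda(u_t+v_t).$$
There is one constraint for each $(t,\lambda,\chi)$ with $\chi\in Z$. Its cost per waiting step is

- $+1$ in phase $t-1$;
- $-\mathbf 1[\langle\chi,u_t\rangle=1]$ in phase $t$;
- $-\mathbf 1[\langle\chi,u'_{t,\lambda}\rangle=0]$ in phase $t+1$.

All its other costs are zero. Each of these costs is a function of the step and the state. For fixed $k$ and $L$, the size of the instance and the time to build it are $O(2^{c_1n/k})$, where $c_1$ is an absolute constant.

If a trajectory $\tau$ ends in phase $t$ or later, the remaining cost of this constraint is non-positive. If $\tau$ ends earlier, the expected remaining cost is at most
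$$L\Big(\Pr[\langle\chi,u'_{t,\lambda}\rangle=1\mid\tau]-\Pr[\langle\chi,u_t\rangle=1\mid\tau]\Big).\tag{3}$$
Equality holds when $\tau$ ends at the first waiting step of phase $t-1$. We call such a trajectory a *$t$-opening*.

Consider the policy that plays fixed moves and draws each $z_t$ independently and uniformly from $Z$. When it is continued from any trajectory that ends before phase $t$, both $u_t$ and $u'_{t,\lambda}$ are uniform on $Z$. Thus (3) vanishes, and this *default policy* is safe.

**If the formula is satisfiable.** Play a legal sequence, and draw each $z_t$ independently and uniformly from $W_t$. On trajectories that have probability zero under this rule, use the default policy.

Given a trajectory of positive probability that ends before phase $t$, the vector $u_t$ is uniform on $W_{t+1}$. So is $u'_{t,\lambda}$, because $u_t+v_t\in W_{t+1}$ and $z_{t+1}$ is independent and uniform on $W_{t+1}$. Again (3) vanishes. The policy is safe, and $\mathrm{OPT}=L$.

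**If the formula is unsatisfiable.** Suppose that some $(L/32)$-safe policy has value at least $3L/4$. We construct a legal sequence, which is a contradiction.

A $t$-opening $\tau$ of positive probability determines $\mu_1,\dots,\mu_t$, and hence $W_t$ and $W_{t+1}$. Call it *good* if $\Pr[z_t\notin W_t\mid\tau]\le1/4$. By the value bound and averaging, a good 1-opening exists. It suffices to show that every good $t$-opening has $v_t\in W_{t+1}$ and, if $t<2k$, extends to a good $(t+1)$-opening.

Condition on a good $t$-opening. Abbreviate $W=W_{t+1}$, $u=u_t$, $z=z_{t+1}$, and $v=v_t$. Since $T_t$ is invertible, $\theta:=\Pr[u\notin W]\le1/4$.

For fixed $x\in Z$ and uniform $\chi\in W^\perp$, the probability of $\langle\chi,x\rangle=1$ is $\frac12\mathbf 1[x\notin W]$. Expression (3) is at most $L/32$ for every $\chi$. Averaging it over $\chi\in W^\perp$, once for each $\lambda$, gives
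$$\Pr[z\notin W]\le\theta+\tfrac1{16},\qquad\Pr[z+u+v\notin W]\le\theta+\tfrac1{16}.\tag{4}$$

By the first inequality, $u$ and $z$ both lie in $W$ with probability at least $1-2\theta-\frac1{16}\ge\frac7{16}$. If $v\notin W$, this event implies $z+u+v\notin W$, which has probability at most $\frac5{16}$ by the second inequality. Hence $v\in W$.

Now put $\alpha=\Pr[u\in W,\,z\notin W]$ and $\alpha'=\Pr[u\notin W,\,z\in W]$. The first inequality in (4) gives $\alpha-\alpha'\le\frac1{16}$. Both events imply $z+u+v\notin W$, so the second gives $\alpha+\alpha'\le\frac5{16}$. Therefore $\alpha\le\frac3{16}$, and
$$\Pr[z\notin W\mid u\in W]\le\frac{3/16}{3/4}=\frac14.$$
The event $u\in W$ is a disjoint union of $(t+1)$-openings. By averaging, one of them is good.

**Parameters.** We have shown that, for any $\epsilon\le L/32$, the gap problem with threshold $L$ decides the formula.

For the first claim, take $L=\lceil32\epsilon\rceil$ and $k=\lfloor K/68\rfloor-1$. Then $H\le68(k+1)\epsilon\le K\epsilon$, and $K/k\le69$ for large $K$. An $O(N^{cK})$ algorithm would decide the formula in time $O(2^{c_1n/k}+2^{69cc_1n})$. This contradicts ETH when $c$ is small enough and $K$ is large enough.

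For the second claim, fix $k$. Since $\epsilon(H)=o(H)$, some $L$ satisfies $\epsilon((2k+2)(L+1))\le L/32$. A polynomial-time algorithm would then decide the formula in time $2^{O(n/k)}$, with a constant in the exponent that does not depend on $k$. Taking $k$ large contradicts ETH. ∎

### Proof of Theorem 4.2

In this proof and the next, let $X=\{1/n,2/n,\dots,1\}$ and $\phi(x)=(x,1-x^2)\in[0,1]^2$. We use the identity
$$(2x,1)\cdot\big(\phi(x)-\phi(y)\big)=(x-y)^2.\tag{5}$$

Under ETH, $k$-Clique on $n$ vertices has no $f(k)n^{o(k)}$ algorithm [Chen et al., 2006]. Take a simple graph on $X$ and $k\ge2$.

**Construction.** There is a pair of constraints for each $i\in[k]$, so $m=2k$. The horizon is $2k+1$. At step $2i-1$ the agent chooses $x_i\in X$, which becomes the state. At step $2i$, pair $i$ is charged $\frac2k\phi(x_i)$.

The last state is a uniformly random two-element subset $\{i,j\}$ of $[k]$, so each index is drawn with probability $2/k$. The agent then has two options.

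- It names an edge $(y_i,y_j)$. This gives reward 1 and costs $-\phi(y_i)$ and $-\phi(y_j)$ on pairs $i$ and $j$.
- It quits. This gives reward 0 and cost $-(1,1)$ on both pairs.

All other rewards and costs are zero. Always quitting is safe. Set $\epsilon=1/(6k^3n^2)$.

**If there is a clique.** Choose its vertices and name the corresponding edge, quitting on trajectories of probability zero. This policy is safe, so $\mathrm{OPT}=1$.

**If there is no clique.** Suppose that an $\epsilon$-safe policy quits with probability at most $2\epsilon$. At step $2i$, add the two constraints of pair $i$ with weights $(2x_i,1)$, whose sum is at most 3. Use (5) and $(2x,1)\cdot(\phi(x)-(1,1))\ge-1$, and average over trajectories. This gives
$$\mathbb E\big[(x_i-y_i)^2\,\mathbf 1[i\text{ drawn, no quit}]\big]\le3\epsilon+\Pr[i\text{ drawn, quit}].$$
Sum over $i$. Distinct points of $X$ differ by at least $1/n$, so the agent names an edge other than $(x_i,x_j)$ with probability at most $n^2(3k+4)\epsilon$.

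The drawn vertices $x_i,x_j$ are therefore non-adjacent with probability at most $2\epsilon+n^2(3k+4)\epsilon\le1/k^2$. Without a clique, this probability is at least $1/\binom k2>1/k^2$, a contradiction.

Thus the gap problem with threshold 1 decides $k$-Clique. Both $N$ and $1/\epsilon$ are polynomial in $n$ and $k$, which proves the theorem. ∎

### Proof of Proposition 4.3

Let $\mathcal S=\mathcal A=X^g$ and $L=\lceil12n^2\epsilon\rceil$. There are $2k$ phases of $L$ steps, so $H/\epsilon\le26kn^2$. All rewards are zero, and there is a pair of constraints for each $(i,j)\in[k]\times[g]$.

At the start of phase $i\le k$, a fresh uniform state $x_i\in X^g$ is drawn. It persists through the phase, and each pair $(i,j)$ is charged $\phi(x_{ij})$ per step. In the last $k$ phases the state is a fixed element. Playing $y$ in phase $k+i$ costs $-\phi(y_j)$ on each pair $(i,j)$. The policy that replays, in phase $k+i$, the last state of phase $i$ is safe.

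Consider a controller that executes an $\epsilon$-safe policy. Let $y_{ij}$ be coordinate $j$ of its action at a uniformly random step of phase $k+i$. At the first step of phase $i$, add the constraints of pair $(i,j)$ with weights $(2x_{ij},1)$. By (5) and averaging, $L\,\mathbb E[(x_{ij}-y_{ij})^2]\le3\epsilon$. Hence $\Pr[y_{ij}\ne x_{ij}]\le1/4$.

Let $M$ be the memory value on entering phase $k+1$. The guesses $y_{ij}$ depend on the states $x_1,\dots,x_k$ only through $M$. With $h_2$ the binary entropy, Fano's inequality bounds the mutual information:
$$\mathrm I(x_{ij};M)\ge\log_2n-h_2(\tfrac14)-\tfrac14\log_2(n-1)\ge\tfrac16\log_2n.$$
The last step uses $h_2(\frac14)<0.82$. It is immediate for $n=2$, and for $n\ge3$ it follows from $\frac7{12}\log_2n>0.82$. The $x_{ij}$ are independent, so the entropy of $M$ is at least $\sum_{i,j}\mathrm I(x_{ij};M)\ge\frac{gk}6\log_2n$. ∎

## B Proofs Omitted From Section 5

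We begin by interpreting the constraints. Take any strategy in the logged process, and let $q$ be its vector of visit probabilities. Let $E_\sigma$ be the event that the run visits the action node $(h_\sigma,s_\sigma,\sigma)$, so that $\nu(\sigma)=\Pr[E_\sigma]$. Write $\hat c_h$ for the realized cost at step $h$ and $\hat w_h$ for the promise at checkpoint $h$, with $\hat w_{H+1}=0$.

The run holds the log $\sigma$ exactly on the event $E_\sigma$, and it holds it until the next announcement. Hence
$$\Gamma_I(\sigma)+\Lambda(\sigma)=\mathbb E\Big[\mathbf 1_{E_\sigma}\Big(\sum_{h_\sigma\le h<h_\sigma^+}\hat c_{h,I}+\hat w_{h_\sigma^+}\Big)\Big].\tag{6}$$

If $h_\sigma\in\mathcal K$, every entry of $\sigma$ is permanent. The log at the action node of step $h$ then has prefix $\sigma$ exactly when $h\ge h_\sigma$ and $E_\sigma$ occurs. Hence
$$\sum_{\sigma'\succeq\sigma}\Gamma(\sigma')=\mathbb E\Big[\mathbf 1_{E_\sigma}\sum_{h\ge h_\sigma}\hat c_h\Big].\tag{7}$$

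### Proof of Lemma 5.1

Continue $\pi$ from $\tau_0$, and let $\tau_h$ be the full trajectory at step $h$. At each checkpoint, announce $C^\pi_{h,I}(\tau_h)$ rounded up coordinatewise to a multiple of $\delta$. Safety places this promise in $\mathcal D^d$, and
$$C^\pi_{h,I}(\tau_h)\le\hat w_h\le C^\pi_{h,I}(\tau_h)+\delta\mathbf 1.$$
The same inequalities hold at $h=H+1$, with $C^\pi_{H+1}=0$. The visit probabilities of this strategy satisfy (2a) and have objective value $V^\pi_{h_0}(\tau_0)$.

The event $E_\sigma$ is determined by $\tau_{h_\sigma}$. Conditioning on that trajectory, the right side of (7) equals $\mathbb E[\mathbf 1_{E_\sigma}C^\pi_{h_\sigma}(\tau_{h_\sigma})]\le0$. This proves (2c).

Likewise, the upper bound on $\hat w_{h_\sigma^+}$ shows that the right side of (6) is at most
$$\mathbb E\big[\mathbf 1_{E_\sigma}\big(C^\pi_{h_\sigma,I}(\tau_{h_\sigma})+\delta\mathbf 1\big)\big].$$
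On $E_\sigma$ we have $C^\pi_{h_\sigma,I}(\tau_{h_\sigma})\le w_\sigma$. This proves (2b). ∎

### Proof of Lemma 5.2

For a log with $\nu(\sigma)>0$, let $F(\sigma)$ be the expected remaining cost of $\rho_q$ from the node $(h_\sigma,s_\sigma,\sigma)$. Since $\rho_q$ is Markov in the logged process, $F(\sigma)$ is also the expected remaining cost conditional on *any* entire past that leads to this node. By (7) and (2c),
$$F(\sigma)\le0\qquad\text{whenever }h_\sigma\in\mathcal K.\tag{8}$$

Suppose that $j$ checkpoints remain, counting $h_\sigma$ itself. We claim that
$$F_I(\sigma)\le w_\sigma+j\delta\mathbf 1.\tag{9}$$
Given the past up to the announcement at $h_\sigma^+$, the expected cost in the coordinates $I$ from that step onward is at most $\hat w_{h_\sigma^+}+(j-1)\delta\mathbf 1$. For $j=1$ both quantities are zero, and for $j>1$ this is the induction hypothesis. By (6) and (2b),
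$$F_I(\sigma)\le\frac{\Gamma_I(\sigma)+\Lambda(\sigma)}{\nu(\sigma)}+(j-1)\delta\mathbf 1\le w_\sigma+j\delta\mathbf 1,$$
which proves (9). Since $w_\sigma\le0$ and $j\le J$, we obtain $F_I(\sigma)\le\frac\epsilon2\mathbf 1$.

Now let $h'$ be the first checkpoint with $h'\ge h$, or $H+1$ if there is none. Then $h'-h\le L-1\le\epsilon/2$. Let $\hat\sigma$ be the random log after the announcement at $h'$, and set $F(\hat\sigma)=0$ if $h'=H+1$. The trajectory $\tau$ is part of the past at that moment, so the tower property gives
$$C=\mathbb E\Big[\sum_{h\le t<h'}\hat c_t+F(\hat\sigma)\ \Big|\ \tau\Big].$$
Hence $C_I\le\epsilon\mathbf 1$. If $h\in\mathcal K$, then $h'=h$, and (8) gives $C\le0$. ∎

## C Proofs Omitted From Section 6

### Proof of Theorem 6.1

A safe policy exists, and every pair $(h_0,s_0)$ is the end of some sequence in $\mathcal T_{h_0}$. By Lemma 5.1, every program in Algorithm 1 is feasible. Its variables are probabilities, so it has an optimal solution.

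**Safety.** Fix any $\tau\in\mathcal T_h$. Let $\rho_q$ be the strategy that is active after $\tau$, and let $\tau'$ be the suffix of $\tau$ that begins at its activation. By the restart rule, $\tau'$ has positive probability under $\rho_q$.

When $\pi$ is continued from $\tau$, almost surely no further restart occurs. By the chain rule, its future states and actions have the law of those of $\rho_q$ conditional on $\tau'$. Lemma 5.2 now gives claims 2 and 3.

**Reward.** For the same reason, $V_1^\pi((s))$ equals the optimum of $\mathrm{LP}(1,s)$. By Lemma 5.1, this is at least $V_1^{\pi^\star}((s))$ for an optimal safe policy $\pi^\star$. Averaging over $\beta$ gives claim 1 and computes $V^\pi$.

**Running time.** Since $\epsilon\le H$, we have $J\le(k+3)H/\epsilon$. Therefore
$$|\mathcal D|\le2JH/\epsilon+1\le(2k+7)(H/\epsilon)^2.$$
A log ending at a given checkpoint has at most $k+1$ entries, and their steps are determined by that checkpoint. There are thus at most $(S|\mathcal D|^d)^{k+1}\le Q$ such logs.

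The logged process has $O(HSQ)$ nodes, each with at most $\max\{|\mathcal A|,Q\}$ choices. Each of the $HS$ programs has bit length $\mathrm{poly}(N,Q)$ and can be solved exactly in that time. The posterior of the log is obtained from $O(H)$ multiplications by rational matrices of bit length $\mathrm{poly}(N,Q)$, followed by normalization. This also takes time $\mathrm{poly}(N,Q)$. ∎

### Proof of Theorem 6.2

First take $I=\varnothing$, and let $\mathcal K$ consist of step 1 and the multiples of $\lfloor\epsilon\rfloor+1$ in $[H]$. Claim 3 of Theorem 6.1 and (1) show that the policy is $\epsilon$-safe. Here $k\le H/\epsilon+1$, so $Q\le S^{H/\epsilon+2}$.

Alternatively, take $I=[m]$ and $\mathcal K=\{1\}$. Claim 2 shows that the policy is $\epsilon$-safe, and $Q=S^2(3H/\epsilon)^{4m}\le S^2(2H/\epsilon)^{8m}$.

In both cases $V^\pi\ge\mathrm{OPT}$ and the constraints at step 1 hold exactly. Dovetailing the two computations and keeping the one that finishes first gives the stated time. ∎

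### Proof of Corollary 6.3

Let $I$ be the designated constraints. Let $\mathcal K$ consist of the designated steps and the multiples of $\lfloor\eta H\rfloor+1$ in $[H]$. Then $k\le k_0+1/\eta$ is bounded by a constant, so $Q=\mathrm{poly}(N,1/\epsilon)$. Theorem 6.1 and (1) give all the guarantees. ∎
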